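\documentclass{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{The Exact Cost of Attaining the Multiple Quantum Chernoff Bound\\
from Black-Box Binary Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A detector for $r$ quantum hypotheses is to be assembled from projective
tests between all pairs. The tests need not commute, and they are available
only as black boxes which can be called coherently on one and the same sample.
We determine how many calls are needed if the error probability may exceed
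five times the sum of the binary errors by at most $\delta$. For fixed
$r\geq4$ the optimal expected number is
$\log(1/\delta)/\log\frac{r-1}{r-3}+O(\log\log(1/\delta))$, and the lower bound
holds on every input. With a fixed budget, $\Theta(r\log(1/\delta))$ calls are
necessary and sufficient for $r\geq3$ and $\delta\leq(3r)^{-2}$. For $r\geq4$ it
follows that the multiple quantum Chernoff bound $\xi$ is attained on $n$ copies
from the Holevo-Helstrom tests alone, with
$n\xi/\log\frac{r-1}{r-3}+O(\log n)$ calls on average. No black-box procedure
which guarantees this exponent for all ensembles and all optimal binary tests
has a smaller leading coefficient.
\end{abstract}
\maketitle

\section{Introduction and main result}

Let $\Sigma=\{\rho_1,\ldots,\rho_r\}$ be a set of density matrices on
$\mathbb{C}^d$, and suppose that $n$ copies of one of them are given. A
\textsl{quantum detector} is a POVM $E=\{E_1,\ldots,E_r\}$ on the $n$ copies. It
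is judged by its averaged error probability
\[
\mathrm{Err}_n(E)=\frac1r\sum_{i=1}^r\tr[\rho_i^{\otimes n}(\one-E_i)].
\]
For a single pair $i<j$, an optimal decision is made by the
\textsl{Holevo-Helstrom test}
\[
P_{ij}=\mathrm{supp}\,(\rho_i^{\otimes n}-\rho_j^{\otimes n})_+,\qquad
P_{ji}=\one-P_{ij},
\]
where $P_{ij}$ decides for $i$ against $j$. Write
$e_{ij}=\tr[\rho_i^{\otimes n}P_{ji}]+\tr[\rho_j^{\otimes n}P_{ij}]$ for the sum of
its two error probabilities. The quantum Chernoff distance and the
\textsl{multiple quantum Chernoff bound} (MQCB) are
\[
\xi_{ij}=-\log\inf_{0\leq s\leq1}\tr[\rho_i^{1-s}\rho_j^s],\qquad
\xi_{QCB}(\Sigma)=\min_{i<j}\xi_{ij}.
\]
We collect what is known about the relation between the binary and the multiple
problem.

\begin{proposition}\label{prop:known}
a) $e_{ij}\leq\exp(-n\xi_{ij})$ \cite{Aud}.\newline
b) The best achievable exponent of $\mathrm{Err}_n$ is at most
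$\xi_{QCB}(\Sigma)$ \cite{NS09,NS10}, and it is equal to this value
\cite{Li}.\newline
c) The pretty good measurement satisfies
$\mathrm{Err}_n\leq\frac4r\sum_{i<j}e_{ij}$. No detector achieves a factor
smaller than $4$ for all ensembles and all $r$ \cite{LL}.
\end{proposition}

Attainment of the MQCB was first known up to a factor $1/3$ \cite{NS11}, and
then up to $1/2$ \cite{AM}. Nussbaum \cite{Nus} attained it when one pair is
six times closer than all others. He inserted the Holevo-Helstrom test of that
pair into a larger POVM, and he suggested applying this step recursively. The
later solutions took another route. The detectors of Li \cite{Li}, of Cheng and
Liu \cite{CL}, who obtained c) with a factor $8$, and of Lee and Lami \cite{LL}
are computed from the states themselves. They give no way of building a
multiple test out of a small number of uses of given binary tests.

This is the question we take up. If the binary tests commute, a knock-out
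tournament with $r-1$ tests is enough. In general that fails, since a test
between two false hypotheses disturbs the sample on which the true hypothesis
has yet to be tested.

A \textsl{test system} on a finite dimensional space $\cH$ is a family
$R=(R_{ij})$, $1\leq i\neq j\leq r$, of self-adjoint unitaries with
$R_{ji}=-R_{ij}$. Its tests are the projections $P_{ij}=(\one+R_{ij})/2$. Tests
which use ancillas are covered by including the ancillas in $\cH$. For a state
$\rho$ on $\cH$, the sum of the binary errors under hypothesis $w$ is
\[
\varepsilon_w(\rho)=\sum_{j\neq w}\tr[\rho P_{jw}].
\]
A \textsl{call} is one application of the unitary
\[
\ket{\mathrm{idle}}\bra{\mathrm{idle}}\otimes\one
+\sum_{i<j}\ket{ij}\bra{ij}\otimes R_{ij}
\]
to an address register and $\cH$. Thus one call can measure any test, or apply
the tests coherently with the pair chosen in superposition. A
\textsl{procedure} receives one copy of $\rho$. It may perform arbitrary
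operations and measurements on its own workspace, but it acts on $\cH$ only by
calls, and it does not depend on $\cH$ or on the \textsl{input} $(R,\rho)$. After
a random number $\tau$ of calls it stops and answers with an index. We call it
\textsl{$\delta$-reliable} if for all inputs and all $w$
\begin{equation}\label{reliable}
\mathbb{P}(\text{the answer is not }w)\leq5\,\varepsilon_w(\rho)+\delta .
\end{equation}
Among $\delta$-reliable procedures, let $\mathcal{N}_r(\delta)$ be the infimum of
$\sup_{R,\rho}\mathbb{E}\tau$, and let $\mathcal{L}_r(\delta)$ be the least
possible sure bound on $\tau$. Put
\[
\lambda=\log\frac1\delta,\qquad c_r=\log\frac{r-1}{r-3}\quad(r\geq4),\qquad
c_3=\infty .
\]

\medskip\noindent\textbf{Theorem.} \emph{a) Let $r\geq4$. For every
$\delta$-reliable procedure, every input and every integer $t\geq1$,}
\begin{equation}\label{converse}
\mathbb{P}(\tau\leq t)\leq2r(4t+1)^2e^{c_r(t+1)}\,\delta .
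\end{equation}
\emph{b) Fix $r\geq3$. For all sufficiently small $\delta$ there is a
$\delta$-reliable procedure such that, uniformly over inputs,
$\mathbb{E}\tau\leq\lambda/c_r+O(\log\lambda)$ and $\tau=O(\lambda^4)$. Hence for
fixed $r\geq4$ and $\delta\to0$,}
\begin{equation}\label{main}
\mathcal{N}_r(\delta)=\frac{\log(1/\delta)}{\log\frac{r-1}{r-3}}
+O\Big(\log\log\frac1\delta\Big).
\end{equation}
\emph{c) For all $r\geq3$ and $0<\delta<1$,}
\begin{equation}\label{fixed}
\frac{\lambda-\log(3r)}{2\log\frac{r}{r-2}}\leq\mathcal{L}_r(\delta)
\leq\frac{\lambda+4}{\arsinh(1/r)}+4 .
\end{equation}
\emph{In particular $\mathcal{L}_r(\delta)=\Theta(r\lambda)$ for
$\delta\leq(3r)^{-2}$, with absolute constants.}
\medskip

The factor $5$ in (\ref{reliable}) is a convenience. The lower bounds use
(\ref{reliable}) only when $\varepsilon_w=0$, and the procedure in b) achieves
the factor $4+o(1)$. Note that (\ref{converse}) holds on every input, even one
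whose tests commute. Note also the change between three and four hypotheses:
the expected cost is $O(\log\lambda)$ for $r=3$, and of order $\lambda$ for
$r\geq4$.

\medskip\noindent\textbf{Corollary.} \emph{Fix $r\geq4$ and $0<\xi<\infty$.
Consider all ensembles $\Sigma$, of any finite dimension, with
$\xi_{QCB}(\Sigma)\geq\xi$, together with all systems of Bayes optimal projective
binary tests on $n$ copies. For large $n$ there is a procedure, depending only on
$r,n,\xi$, which on all of them has $\mathrm{Err}_n\leq3re^{-n\xi}$ and
$\mathbb{E}\tau\leq n\xi/c_r+O(\log n)$. Conversely, if a sequence of procedures
has $\mathrm{Err}_n\leq e^{-n\xi+o(n)}$ uniformly over this class, then
$\tau\geq(1-o(1))n\xi/c_r$ with probability tending to one, on every input.}
\medskip

Taking $\xi=\xi_{QCB}(\Sigma)$ attains the MQCB. The converse concerns black-box
use of tests on the whole sample. It does not restrict detectors which know the
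states, or which also have tests on parts of the sample.

Let us relate the proof to earlier work. Proposition \ref{prop:known}c), in its
version for arbitrary priors \cite{LL}, and the minimax theorem already imply
that some POVM depending only on $R$ has errors at most $4\varepsilon_w$. The
issue here is the number of calls. For ordinary tournaments, the bounded-error
quantum query complexity of finding a player who beats all others is
$\sqrt r$ up to logarithms; see \cite{AK}. Holevo-Helstrom tests serve as
subroutines in quantum hypothesis selection \cite{BO}, where the resource
counted is the number of copies. The general synthesis of polynomials in
noncommuting reflections is studied in \cite{FR}; we need only the older tools
in Lemma \ref{lem:tools}. The linear identities behind our upper bounds were
suggested by the transducers of Belovs, Jeffery and Yolcu \cite{BJY}. The lower
bounds are a noncommutative use of the polynomial method \cite{Beals}. Their hard
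instance is a chain of regular simplices. A single simplex shows sharpness in
\cite{LL}, and a chain with geometric weights underlies the purifier of
\cite{BJ}.

\section{Proof of the Theorem}

Both sides of (\ref{reliable}) and (\ref{converse}) are affine in $\rho$, so it
suffices to treat pure states. For a unit vector $\psi$ and an index $w$ we write
$\varepsilon=\varepsilon_w(\psi)=\sum_{j\neq w}\|P_{jw}\psi\|^2$. The letter $C$
denotes constants which depend only on $r$. Tensor signs are often omitted.

Let $Z=Z(R)$ be an operator from $\mathbb{C}^a\otimes\cH$ to
$\mathbb{C}^b\otimes\cH$. We say that $Z$ has an
\textsl{$(\alpha,t)$-encoding} if
$Z=\alpha J_{\mathrm{out}}^*\mathcal{V}J_{\mathrm{in}}$ for all $R$. Here
$\mathcal{V}$ is a fixed unitary circuit with at most $t$ calls, and
$J_{\mathrm{in}},J_{\mathrm{out}}$ are fixed isometries from
$\mathbb{C}^a,\mathbb{C}^b$ into its workspace. The usual rules apply
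\cite{GSLW}. A scalar matrix $M$ has a $(\|M\|,0)$-encoding, adjoints cost
nothing extra, and $\alpha$ may always be increased. If $Z,Z'$ have
$(\alpha,t)$- and $(\alpha',t')$-encodings, then
\begin{equation}\label{rules}
ZZ'\text{ has an }(\alpha\alpha',\,t+t')\text{-encoding},\qquad
Z+Z'\text{ has an }(\alpha+\alpha',\,\max(t,t'))\text{-encoding}.
\end{equation}
The maximum appears because the two circuits, controlled by a selector qubit,
can share their calls. We use two published results.

\begin{lemma}\label{lem:tools}
(i) \emph{(\cite{MW}, Corollary 5 and Theorem 6.)} Let $g$ be a Laurent
polynomial with exponents in $[-N,N]$ and $|g|\leq1$ on the unit circle. For a
unitary $\mathcal{W}$, the operator $g(\mathcal{W})$ is a block of a circuit
with one extra qubit and $2N$ controlled uses of $\mathcal{W}^{\pm1}$.\newline
(ii) \emph{(\cite{GSLW}, singular vector transformation.)} Let $Z$ have an
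$(\alpha,t)$-encoding and satisfy $Z^*Z\geq\beta^2\one$ for all $R$. For
$0<\zeta<1/2$ there is a unitary circuit, on the same workspace and one extra
qubit, which makes $O((\alpha/\beta)\,t\log(1/\zeta))$ calls and maps
$J_{\mathrm{in}}x$ to $J_{\mathrm{out}}Z(Z^*Z)^{-1/2}x$ with error at most
$\zeta\|x\|$.
\end{lemma}

We begin with an explicit detector. Add a player $0$ who loses against everybody,
that is, $R_{j0}=-R_{0j}=\one$ for $j\geq1$. On $\mathbb{C}^{r+1}\otimes\cH$
define
\[
A=\sum_{0\leq i\neq j\leq r}\ket i\bra j\otimes R_{ij},\qquad
U=(\one+A)(\one-A)^{-1},\qquad U_k=\bra kU\ket0 .
\]
Since $A$ is skew-adjoint, its Cayley transform $U$ is unitary. Hence the
operators $U_k^*U_k$ form a POVM. The outcome $k$ will be reported as the answer
$\bar k=\max(k,1)$.

For odd $N$, with $T_N$ the Chebyshev polynomial, put
\[
S(x)=\frac{T_N(\ii x/r)}{T_N(\ii/r)},\qquad
p(x)=\frac{(1+x)(1-S(x))}{1-x},\qquad s=\frac1{\sinh(N\arsinh(1/r))}.
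\]
Then $S$ is an odd real polynomial with $S(1)=1$, so $p$ is a polynomial of degree
$N$. Also $|T_N(\ii/r)|=1/s$, so that $|S|\leq s$ on the segment
$[-\ii r,\ii r]$.

\begin{proposition}\label{prop:cayley}
(i) $\big\|U\ket0\psi-\ket w\psi\big\|\leq2\sqrt\varepsilon$.\newline
(ii) $S(A)$ has an $(s,2N)$-encoding, and $p(A)=(\one-S(A))U$ has a
$(\sqrt{1+s^2},2N)$-encoding. The circuit of the latter maps $J_{\mathrm{in}}x$
to $J_{\mathrm{out}}Ux$ with error at most $s\|x\|$.
\end{proposition}

\begin{proof}
(i) Let $x=(\ket0+\ket w)\psi$ and $g=\sum_{j\neq0,w}\ket jP_{jw}\psi$, so that
$\|g\|^2=\varepsilon$. From $\one+R_{jw}=2P_{jw}$ we get
$Ax=(\ket w-\ket0)\psi+2g$. Therefore
\[
(\one-A)x=2(\ket0\psi-g),\qquad(\one+A)x=2(\ket w\psi+g).
\]
Thus $U(\ket0\psi-g)=\ket w\psi+g$, which means
$U\ket0\psi-\ket w\psi=(\one+U)g$.

(ii) Put $J\ket i=r^{-1/2}\sum_{j\neq i}\ket{i,j}$ and
$\Theta=\ii\sum_{i\neq j}\ket{i,j}\bra{j,i}\otimes R_{ij}$, with indices in
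$\{0,\ldots,r\}$. Then $J$ is an isometry, and $\Theta$ is a self-adjoint unitary
which costs one call, also in controlled form. We have $J^*\Theta J=\ii A/r$, so
$\|A\|\leq r$. The walk $\mathcal{W}=(2JJ^*-\one)\Theta$ satisfies
$J^*\mathcal{W}^\ell J=T_{|\ell|}(\ii A/r)$ for all integers $\ell$ \cite{LC}. Let
$f$ be a polynomial of degree $N$ bounded by $1$ on $[-\ii r,\ii r]$. Lemma
\ref{lem:tools}(i), applied to $z\mapsto f(-\ii r(z+z^{-1})/2)$, gives a
$(1,2N)$-encoding of $f(A)$. On the segment $S$ is purely imaginary, so
$|p|^2=1+|S|^2\leq1+s^2$. This gives both encodings.

Finally, $S(A)$ is skew-adjoint, so
$\mathrm{Re}\langle Ux,p(A)x\rangle=1$ for a unit vector $x$. The squared distance
between the output of the circuit and $J_{\mathrm{out}}Ux$ is therefore
$2-2(1+s^2)^{-1/2}\leq s^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in c)]
Run this circuit on $\ket0\psi$, measure $k$ in the range of $J_{\mathrm{out}}$,
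and answer $\bar k$. Outside that range answer $1$. The error probability is at
most $(2\sqrt\varepsilon+s)^2\leq5\varepsilon+5s^2$. Since
$\arsinh\sqrt{5/\delta}\leq\lambda/2+2$, there is an odd
$N\leq(\lambda/2+2)/\arsinh(1/r)+2$ for which $5s^2\leq\delta$.
\end{proof}

To reach the constant $c_r$ we use a further observation. The answer $\kappa$ is
an error only if the true hypothesis is one of the other $r-1$. It is therefore
enough to cancel the amplitude of this answer under those $r-1$ hypotheses, and
they can be told apart at a faster rate.

\begin{lemma}\label{lem:iter}
Let $1\leq\kappa\leq r$, $L\geq1$ and $q=\sqrt{(r-3)/(r-1)}$. There is an operator
$X^{(\kappa)}:\cH\to\mathbb{C}^{r+1}\otimes\cH$ with a $(C,L)$-encoding such that,
for all $w\in\{1,\ldots,r\}\setminus\{\kappa\}$,
\[
\big\|X^{(\kappa)}\psi-\ket w\psi\big\|\leq C(\sqrt\varepsilon+q^L).
\]
\end{lemma}

\begin{proof}
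Let $I=\{1,\ldots,r\}\setminus\{\kappa\}$, $m=r-1$ and
$\iota=\sum_{i\in I}\ket i$. On $\mathbb{C}^I\otimes\cH$ define
\[
(G\Psi)_i=\frac1m\sum_{j\in I\setminus\{i\}}R_{ij}(\Psi_i+\Psi_j),\qquad
X^{(\kappa)}=\frac1m\sum_{\ell=0}^LG^\ell\iota .
\]
Let $M_\pm$ be the scalar matrices $(M_\pm x)_{ij}=x_i\pm x_j$, $i<j$. Then
$G=m^{-1}M_-^*\big(\bigoplus_{i<j}R_{ij}\big)M_+$, and
\[
M_+^*M_+=(m-2)\one+\iota\iota^*,\qquad M_-^*M_-=m\one-\iota\iota^* .
\]
Let $\Pi_0=\one-\iota\iota^*/m$ be the projection onto vectors with zero sum. We
have $\Pi_0G=G$, $\|M_-\|=\sqrt m$ and $\|M_+\Pi_0\|=\sqrt{m-2}$. Hence $G$ has a
$(\sqrt2,1)$-encoding and $G\Pi_0$ has a $(q,1)$-encoding. Since
$G^\ell=(G\Pi_0)^{\ell-1}G$ and $q<1$, the rules (\ref{rules}) give a
$(C,L)$-encoding of $X^{(\kappa)}$.

For $w\in I$, direct substitution gives
\[
\frac1m\iota\psi=(\one-G)\ket w\psi+g',\qquad
g'=\frac2m\sum_{j\in I\setminus\{w\}}(\ket j-\ket w)P_{jw}\psi .
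\]
Here $\Pi_0g'=g'$ and $\|g'\|\leq C\sqrt\varepsilon$. The series telescopes to
\[
X^{(\kappa)}\psi-\ket w\psi=-G^{L+1}\ket w\psi+\sum_{\ell=0}^LG^\ell g',
\]
and the norm of this vector is at most $\sqrt2q^L+\|g'\|/(1-q)$.
\end{proof}

\begin{proof}[Proof of the upper bound in b)]
Take $L=\lceil\lambda/c_r\rceil$, or $L=1$ if $r=3$. Then $q^L\leq\sqrt\delta$. Let
$N$ be the least odd integer with $s\leq\lambda^{-8}$, and put $\eta=\sqrt s$.
Then $N=O(\log\lambda)$ and $\eta\asymp\lambda^{-4}$. Throughout, $\delta$ is
sufficiently small.

\emph{First stage.} For $0\leq k\leq r$ define
\[
Y_k=\bra k\big(p(A)\ket0+S(A)X^{(\bar k)}\big),\qquad Y=\sum_k\ket kY_k .
\]
Since $p(A)=(\one-S(A))U$,
\begin{equation}\label{Z}
Z_k:=Y_k-U_k=\bra kS(A)\big(X^{(\bar k)}-U\ket0\big).
\end{equation}
Proposition \ref{prop:cayley} and Lemma \ref{lem:iter} show that
\begin{equation}\label{Zbound}
\|Z_k\|\leq Cs,\qquad
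\|Z_k\psi\|\leq Cs(\sqrt\varepsilon+\sqrt\delta)\quad\text{if }\bar k\neq w .
\end{equation}
By (\ref{rules}), $Y$ has a $(\sqrt{1+s^2}+Cs,\,L+2N)$-encoding. As $s=\eta^2$, it
follows that $\sqrt{1-\eta}\,Y$ has a $(1,L+2N)$-encoding.

Run this circuit, and measure whether the workspace lies in the range of
$J_{\mathrm{out}}$. If it does, measure $k$, answer $\bar k$ and stop. The
probability of stopping with a wrong answer is at most
\begin{equation}\label{err1}
\big(2\sqrt\varepsilon+Cs(\sqrt\varepsilon+\sqrt\delta)\big)^2
\leq4\varepsilon+Cs(\varepsilon+\delta).
\end{equation}

\emph{The remaining branch.} Otherwise the unnormalized state is $W\psi$, where
$W$ is the complementary block of the same circuit. It satisfies
\[
\Omega:=W^*W=\one-(1-\eta)Y^*Y=\sum_k\Delta_k,\qquad
\Delta_k:=U_k^*U_k-(1-\eta)Y_k^*Y_k .
\]
Using $Y_k^*Y_k-U_k^*U_k=U_k^*Z_k+Z_k^*Y_k$, we write
\begin{equation}\label{Delta}
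\Delta_k=\eta\,(U_k^*U_k+\eta B_k),\qquad
B_k=-\frac{1-\eta}{s}\,(U_k^*Z_k+Z_k^*Y_k).
\end{equation}
By (\ref{Zbound}), $\|B_k\|\leq C$. With $B=\sum_kB_k$ we have
$\Omega=\eta(\one+\eta B)$, and so $\frac\eta2\one\leq\Omega\leq2\eta\one$. In
particular this branch has probability at most $2\eta$ on every input. From
(\ref{Zbound}), (\ref{Delta}) and Proposition \ref{prop:cayley}(i) we also get
\begin{equation}\label{Deltabound}
\|\Delta_k\psi\|\leq C\eta(\sqrt\varepsilon+\sqrt\delta)\quad\text{if }\bar k\neq w .
\end{equation}

\emph{Second stage.} Apply Lemma \ref{lem:tools}(ii) to $W$ with $\zeta=\delta$,
and run the resulting circuit backwards. This takes $W\psi$ to
$\varphi=\Omega^{1/2}\psi$ with error at most $\delta$. It costs
$O(\eta^{-1/2}\lambda^2)=O(\lambda^4)$ calls. Now put
\[
Q_j=\Omega^{-1/2}\Big(\sum_{k:\,\bar k=j}\Delta_k\Big)\Omega^{-1/2},\qquad
Q=\sum_{j=1}^r\ket jQ_j .
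\]
The $Q_j$ are self-adjoint, have norm at most $C$, and sum to $\one$. By the
Cauchy-Schwarz inequality, $Q^*Q=\sum_jQ_j^2\geq\one/r$. We apply the isometry
$Q(Q^*Q)^{-1/2}$ to $\varphi$, measure $j$, and answer $j$.

To bound the error, let $\mu=\sum_{j\neq w}\|Q_j\varphi\|$. By (\ref{Deltabound}),
$\mu\leq C\sqrt\eta(\sqrt\varepsilon+\sqrt\delta)$. Since
$\|(Q_w-\one)\varphi\|\leq\mu$, we have $\|(Q^*Q-\one)\varphi\|\leq C\mu$. The
inequality $|x^{-1/2}-1|\leq C|x-1|$ for $x\geq1/r$ then gives
$\|(Q^*Q)^{-1/2}\varphi-\varphi\|\leq C\mu$. Therefore
\begin{equation}\label{err2}
\sum_{j\neq w}\big\|Q_j(Q^*Q)^{-1/2}\varphi\big\|^2\leq C\mu^2
\leq C\eta(\varepsilon+\delta).
\end{equation}

It remains to implement this isometry. Proposition \ref{prop:cayley}(ii), used
with a second degree of order $\lambda$, shows that $U$ is within $\delta$ in norm
of an operator with a $(1,O(\lambda))$-encoding. The operator $S(A)/s$ has a
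$(1,2N)$-encoding. By (\ref{Z}) and (\ref{Delta}), each $B_k$ is thus within
$C\delta$ of an operator with a $(C,O(\lambda))$-encoding. We have
\[
Q_j=(\one+\eta B)^{-1/2}\sum_{k:\,\bar k=j}(U_k^*U_k+\eta B_k)\,(\one+\eta B)^{-1/2}.
\]
Expand the inverse square roots in binomial series and stop after
$\lceil\lambda\rceil$ terms. The remainder is at most $\delta$, and the
normalizations in (\ref{rules}) sum to at most $\sum_\ell(C\eta)^\ell\leq2$. Hence
$Q$ is within $C\delta$ of an operator $\tilde Q$ with a
$(C,O(\lambda^2))$-encoding. Both operators are bounded below by $(2r)^{-1/2}$,
so their polar isometries differ by at most $C\delta$. Lemma \ref{lem:tools}(ii)
implements that of $\tilde Q$ to accuracy $\delta$ with $O(\lambda^3)$ calls.

All approximations together change the final vector by at most $C\delta$. By
(\ref{err1}) and (\ref{err2}) the total error probability is at most
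$(4+C\eta)\varepsilon+C\eta\delta+C\delta^2$, which implies (\ref{reliable}).
Finally $\tau=O(\lambda^4)$ and
\[
\mathbb{E}\tau\leq L+2N+2\eta\cdot O(\lambda^4)=\lambda/c_r+O(\log\lambda).
\]
\end{proof}

We turn to the lower bounds. Purify all measurements of a procedure, and let it
make idle calls once it has stopped. The probability that it answers $k$ after at
most $t$ calls is then $\|\Phi(R)\psi\|^2$, where
\begin{equation}\label{poly}
\Phi(R)=\sum_{\ell=0}^t\ \sum_{e_1,\ldots,e_\ell}
x_{e_1\ldots e_\ell}\otimes R_{e_1}\cdots R_{e_\ell}.
\end{equation}
Here each $e$ is a pair $i<j$, and the vectors $x_{e_1\ldots e_\ell}$ do not depend
on the input. Both lower bounds use the following test system. Its binary tests
make no errors, but the sum of its $m$ hypotheses is concentrated at one end of
a long chain.

\begin{lemma}\label{lem:chain}
Let $m\geq3$, $K\geq2$ and $q=\sqrt{(m-2)/m}$. There are a space $\cH_0$, an
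orthogonal sum of levels $0,\ldots,K$, a test system $R^0$ on $\cH_0$ for $m$
hypotheses, and orthonormal vectors $\psi_1,\ldots,\psi_m$ with the following
properties.\newline
(i) $R^0_{wj}\psi_w=\psi_w$ for all $j\neq w$.\newline
(ii) Each $R^0_{ij}$ changes the level by at most one.\newline
(iii) $\sum_w\psi_w=\sqrt m\,o$ for a vector $o$ at level $0$.\newline
(iv) The component of $\psi_w$ at level $K$ has squared norm
$(1-1/m)q^{2K-2}$.\newline
(v) For $i\neq j$ there is a unit vector $u_{ij}$ at level $K$ with
$\langle u_{ij},\psi_i\rangle=\langle u_{ij},\psi_j\rangle=q^K/\sqrt2$.
\end{lemma}

\begin{proof}
Let $\cH_0=\mathbb{C}o\oplus(\mathbb{C}^m\otimes\mathbb{C}^K)$ with $\|o\|=1$, where
level $\ell\geq1$ is $\mathbb{C}^m\otimes\ket\ell$. Let
$v_w=\ket w-m^{-1}\sum_j\ket j\in\mathbb{C}^m$. These vectors sum to zero and
satisfy $\langle v_i,v_j\rangle=\delta_{ij}-1/m$. For $i\neq j$ it follows that
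\[
\|v_i+v_j\|^2=2q^2,\qquad\|v_i-v_j\|^2=2,\qquad v_i+v_j\perp v_i-v_j .
\]
Define a unit vector $h\in\mathbb{C}^K$ by $h_\ell=\sqrt{1-q^2}\,q^{\ell-1}$ for
$\ell<K$ and $h_K=q^{K-1}$. Put
\[
\psi_w=m^{-1/2}o+v_w\otimes h,\qquad u_{ij}=\frac{(v_i+v_j)\otimes\ket K}{\sqrt2\,q}.
\]
Orthonormality and (iii)--(v) are immediate. For a pair $i<j$ consider
\begin{align*}
x_0&=2m^{-1/2}o,\\
x_\ell&=h_\ell\,(v_i+v_j)\otimes\ket\ell\qquad(1\leq\ell\leq K-2),\\
x_{K-1}&=(v_i+v_j)\otimes\big(h_{K-1}\ket{K-1}+h_K\ket K\big),\\
z_\ell&=h_{\ell+1}\,(v_i-v_j)\otimes\ket{\ell+1}\qquad(0\leq\ell\leq K-1).
\end{align*}
These $2K$ vectors are mutually orthogonal. Moreover $\|x_\ell\|=\|z_\ell\|$ for
every $\ell$. This follows from $1-q^2=2/m$ for $\ell=0$, from $h_{\ell+1}=qh_\ell$
for $1\leq\ell\leq K-2$, and from $q^2(h_{K-1}^2+h_K^2)=h_K^2$ for $\ell=K-1$.

Let $R^0_{ij}$ exchange $x_\ell$ with $z_\ell$ for all $\ell$, and let it fix the
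orthogonal complement. Since $x_\ell-z_\ell$ lies in levels $\ell$ and $\ell+1$,
(ii) holds. Since $\sum_\ell x_\ell=\psi_i+\psi_j$ and
$\sum_\ell z_\ell=\psi_i-\psi_j$, we get $R^0_{ij}\psi_i=\psi_i$ and
$R^0_{ij}\psi_j=-\psi_j$. This is (i).
\end{proof}

\begin{proof}[Proof of the lower bound in c)]
Suppose that a $\delta$-reliable procedure makes at most $t$ calls. We may assume
$t\geq1$, since without calls $\delta\geq1-1/r$. Use Lemma \ref{lem:chain} with
$m=r$ and $K=2t+1$, and let $E_1,\ldots,E_r$ be the POVM which the procedure
performs on $R^0$. By (\ref{poly}), $E_k$ is a combination of products of at most
$2t$ tests. Hence $E_ko$ has no component at level $K$. Taking that component in
\[
\sqrt r\,E_ko-\psi_k=\sum_w(E_k-\delta_{kw}\one)\psi_w ,
\]
we obtain
\[
(1-1/r)\,q^{4t}\leq r\sum_w\|(E_k-\delta_{kw}\one)\psi_w\|^2 .
\]
For each $w$, the inequalities $0\leq E_k\leq\one$ give
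$\sum_k\|(E_k-\delta_{kw}\one)\psi_w\|^2\leq2\langle\psi_w,(\one-E_w)\psi_w\rangle
\leq2\delta$. Summing over $k$ yields $(r-1)q^{4t}\leq2r^2\delta$. Thus
$\delta\geq\frac1{3r}\big(\frac{r-2}r\big)^{2t}$.
\end{proof}

\begin{proof}[Proof of a)]
Fix a test system $R$ on $\cH$, a unit vector $y\in\cH$, an answer $k$ and
$t\geq1$. Let $\Phi$ be as in (\ref{poly}). We attach the input $(R,y)$ by an
infinitesimal coupling to the far end of a chain in which $k$ is always wrong.

Apply Lemma \ref{lem:chain} to the $m=r-1$ hypotheses other than $k$, with
$K=t+1$. Then $q^{-2}=e^{c_r}$. Complete $R^0$ by setting $R^0_{wk}=\one$ for
$w\neq k$. For the pair $\{w,k\}$ put $u_{wk}=u_{wj}$, with an arbitrary
$j\neq w,k$. Every pair $e$ now has a unit vector $u_e$ at level $K$ such that
\[
\langle u_e,\psi_w\rangle=\beta:=q^K/\sqrt2\qquad\text{for }w\in e\setminus\{k\}.
\]
On $\cH_0\oplus\cH$ let $\hat R_e=R^0_e\oplus R_e$ and $\gamma_e=\ket y\bra{u_e}$. For
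an operator $\gamma$ from $\cH_0$ to $\cH$ write $D(\gamma)=\gamma-\gamma^*$. This
is skew-adjoint and has norm $\|\gamma\|$.

Fix $w\neq k$, let $\Pi=\ket{\psi_w}\bra{\psi_w}$, and define for
$\theta\in\mathbb{C}$
\[
V(\theta)=e^{\theta D(\beta\ket y\bra{\psi_w})},\qquad
V_e(\theta)=
\begin{cases}
e^{\theta D(\gamma_e)},&w\notin e,\\
V(\theta)\,e^{\theta D(\gamma_e(\one-\Pi))},&w\in e,
\end{cases}
\qquad R_e(\theta)=V_e(\theta)\hat R_eV_e(\theta)^{-1}.
\]
For real $\theta$, $R(\theta)$ is a test system. If $w\in e$, then
$D(\gamma_e(\one-\Pi))\psi_w=0$, so that $V_e(\theta)\psi_w=V(\theta)\psi_w$. Hence the
unit vector $V(\theta)\psi_w$ has $\varepsilon_w=0$ with respect to $R(\theta)$.
Reliability now shows that
\[
F_w(\theta):=\Phi(R(\theta))\,V(\theta)\psi_w
\]
has norm at most $\sqrt\delta$ on the real axis.

The function $F_w$ is entire. We have $\|V(\theta)\|\leq e^{|\theta|}$ and
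$\|R_e(\theta)\|\leq e^{4|\theta|}$, so $F_w$ has exponential type at most $4t+1$.
Bernstein's inequality \cite{Boas} states that an entire function of type at most
$\sigma$, bounded by $M$ on the real axis, has derivative bounded by $\sigma M$
there. Applied to the inner products of $F_w$ with unit vectors, it gives
\begin{equation}\label{bernstein}
\|F_w'(0)\|\leq(4t+1)\sqrt\delta .
\end{equation}

Although the curve $R(\theta)$ depends on $w$, its derivative at $0$ does not.
Indeed $\gamma_e\Pi=\beta\ket y\bra{\psi_w}$ for $w\in e$, so that
$V_e'(0)=D(\gamma_e)$ and $R_e'(0)=[D(\gamma_e),\hat R_e]$ for all $e$. Thus
$\dot\Phi=\frac{d}{d\theta}\Phi(R(\theta))|_{\theta=0}$ is the same operator for all
$w$, and
\[
F_w'(0)=\dot\Phi\psi_w+\beta\,\Phi(R)y .
\]
Summing over $w\neq k$ and using Lemma \ref{lem:chain}(iii), we find
\[
\sum_{w\neq k}F_w'(0)=\sqrt m\,\dot\Phi o+m\beta\,\Phi(R)y .
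\]
In every term of $\dot\Phi o$, some $D(\gamma_e)$ acts on a vector obtained from
$o$ by at most $t$ tests $R^0$. That vector lies in levels at most $t<K$, where
$D(\gamma_e)$ vanishes. Hence $\dot\Phi o=0$, and (\ref{bernstein}) gives
\[
\|\Phi(R)y\|^2\leq\beta^{-2}(4t+1)^2\delta=2(4t+1)^2e^{c_r(t+1)}\delta .
\]
Summation over the $r$ answers proves (\ref{converse}).
\end{proof}

For $t=\lfloor(\lambda-3\log\lambda)/c_r\rfloor$, inequality (\ref{converse}) gives
$\mathbb{P}(\tau\leq t)\leq C/\lambda$. Hence
$\mathbb{E}\tau\geq\lambda/c_r-O(\log\lambda)$ on every input. This completes the
proof of (\ref{main}), and of the Theorem.

\medskip
\begin{proof}[Proof of the Corollary]
By Proposition \ref{prop:known}a),
$\sum_w\varepsilon_w(\rho_w^{\otimes n})=\sum_{i<j}e_{ij}\leq\binom r2e^{-n\xi}$.
The first claim is therefore part b) with $\delta=e^{-n\xi}$.

For the converse, recall that the proof of a) used reliability only for unit
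vectors $\psi$ with $\varepsilon_w(\psi)=0$. Given such an input, add for each
$j\neq w$ a one-dimensional summand on which $j$ wins all its tests. This produces
$r$ orthonormal vectors whose binary tests make no errors. For $d$ large enough,
embed the space isometrically in $(\mathbb{C}^d)^{\otimes n}$ so that these vectors
become $\ket1^{\otimes n},\ldots,\ket r^{\otimes n}$, and extend the tests
arbitrarily to the complement. The resulting ensemble and tests belong to the
class considered. The error probability on $\psi$ is therefore at most
$re^{-n\xi+o(n)}$, and (\ref{converse}) holds with this value of $\delta$.
\end{proof}

\section{Conclusions}

The binary tests alone suffice to attain the MQCB, as the recursive approach of
\cite{Nus} suggested. For $r\geq3$, however, no black-box scheme with a bounded
number of calls on the whole sample can guarantee it. For $r\geq4$ each call
buys exactly $\log\frac{r-1}{r-3}$ in the logarithm of the additive error
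$\delta$, to first order in expected cost.

The construction uses neither the states nor their product structure. For fixed
$r$, the circuit of Proposition \ref{prop:cayley} needs only a bounded number of
two-qubit gates between calls. Suppose that $r$ arbitrary sequences of states can
be discriminated pairwise by circuits of size polynomial in $n$, with errors
$e^{-n\xi+o(n)}$. Part c) with $\delta=e^{-n\xi}$ then discriminates them jointly, in
polynomial size and with the same exponent. Thus the reduction to the least
favorable pair also holds for error exponents under this computational
restriction.

Two questions remain open. For a fixed budget we have determined the order
$r\lambda$, but not the constant. For large $r$, parts a) and c) place it between
about $r\lambda/2$ and $r\lambda$. We also do not know the dependence on $r$ when
$\delta$ is a fixed constant, where about $\sqrt r$ calls suffice for commuting
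tests without binary errors.

\begin{thebibliography}{99}

\bibitem{AK} Arora, P. and Kumar, U., Quantum query complexity of tournament
solutions, arXiv:2610.39702 (2026)

\bibitem{Aud} Audenaert, K.M.R., Calsamiglia, J., Mu\~noz-Tapia, R., Bagan, E.,
Masanes, Ll., Ac\'{\i}n, A., and Verstraete, F., \emph{Phys. Rev. Lett.}
\textbf{98}, 160501 (2007)

\bibitem{AM} Audenaert, K.M.R. and Mosonyi, M., \emph{J. Math. Phys.}
\textbf{55}, 102201 (2014)

\bibitem{BO} B\u{a}descu, C. and O'Donnell, R., Improved quantum data analysis,
arXiv:2011.10908 (2020)

\bibitem{Beals} Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R.,
\emph{J. ACM} \textbf{48} (4), 778-797 (2001)

\bibitem{BJ} Belovs, A. and Jeffery, S., Space-efficient quantum error reduction
without log factors, arXiv:2502.09249 (2025)

\bibitem{BJY} Belovs, A., Jeffery, S., and Yolcu, D., \emph{Quantum} \textbf{8},
1444 (2024)

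\bibitem{Boas} Boas, R.P., \emph{Entire Functions}, Chapter 11, Academic Press
(1954)

\bibitem{CL} Cheng, H.-C. and Liu, P.-C., Multiple quantum hypothesis testing:
one-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246 (2026)

\bibitem{FR} Free-reflection quantum signal processing, arXiv:2612.21570 (2026)

\bibitem{GSLW} Gily\'en, A., Su, Y., Low, G.H., and Wiebe, N., Quantum singular
value transformation and beyond, \emph{Proc. 51st STOC}, 193-204 (2019); full
version arXiv:1806.01838

\bibitem{LL} Lee, K.-Y. and Lami, L., Sharp pairwise reduction for quantum
hypothesis testing, arXiv:2609.28440 (2026)

\bibitem{Li} Li, K., \emph{Ann. Statist.} \textbf{44} (4), 1661-1679 (2016)

\bibitem{LC} Low, G.H. and Chuang, I.L., \emph{Quantum} \textbf{3}, 163 (2019)

\bibitem{MW} Motlagh, D. and Wiebe, N., Generalized quantum signal processing,
arXiv:2308.01501 (2023)

\bibitem{Nus} Nussbaum, M., Attainment of the multiple quantum Chernoff bound for
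certain ensembles of mixed states, arXiv preprint (August 2013)

\bibitem{NS09} Nussbaum, M. and Szko\l a, A., \emph{Ann. Statist.} \textbf{37}
(2), 1040-1057 (2009)

\bibitem{NS10} Nussbaum, M. and Szko\l a, A., in \emph{Theory of Quantum
Computation, Communication and Cryptography (TQC 2010)}, Lecture Notes in Computer
Science 6519, 1-8, Springer (2011)

\bibitem{NS11} Nussbaum, M. and Szko\l a, A., \emph{Ann. Statist.} \textbf{39}
(6), 3211-3233 (2011)

\end{thebibliography}
\end{document}
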